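# A Generalized Lax Formula for Hard Convex State Constraints without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lax formula of Lee and Tomlin gives the optimal cost of a finite-horizon control problem whose state constraint may be violated by a vanishing amount. This paper derives a Lax formula for convex constraints that may not be violated at all. The dynamics are continuous with linear growth and are satisfied up to a vanishing uniform error. The constraint sets may move irregularly and have empty interior. The new Hamiltonian retains only the controls compatible with a time-dependent affine subspace. We then consider problems whose convexified dynamics and constraints are convex, and in which either the dynamics are affine in the state or the convexified stage cost is convex up to a state cost. For these problems, we give a necessary and sufficient condition for the formula of Lee and Tomlin to be exact for all state costs, with no error in either the constraint or the dynamics. For affine systems with convex control and state constraints, the new formula is always exact in this sense, even for non-convex costs. Three examples are solved.

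## I. Introduction

Hamilton-Jacobi (HJ) theory describes the optimal cost of a control problem by a partial differential equation. Since a grid for this equation grows exponentially with the state dimension, Lax-Hopf theory replaces the equation by an optimization over trajectories from one initial state.

For state-constrained problems, Lee and Tomlin [1, Theorem 4] obtained a *generalized Lax formula*, which convexifies the velocity set and the stage cost. It is a convex program when the dynamics are affine in the state and the costs and constraints are suitably convex in the state [1, Condition 2]. Later work treats other dynamics [2] and reachability problems [3].

The formula of [1] computes the limit of problems in which the constraint $c\le0$ is weakened to $c\le\epsilon$. In a safety problem, one wants the cost under $c\le0$ itself. This cost can be larger, or infinite, because switching between controls may push the state out of the safe set. The difference is called a relaxation gap.

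Several conditions are known to exclude a gap. Frankowska and Rampazzo [4] assume an inward-pointing velocity on the boundary. Following Warga [5], Palladino and Vinter [6] and Fusco and Motta [7] use normality of the maximum principle, and higher-order versions are known for impulsive extensions [8]. For linear systems, Carlota, Chá, and Ornelas [9] add one pointwise linear inequality to Lyapunov's convexity theorem, and lossless convexification [10] uses controllability on the active constraints. Augier, Korda, and Rios-Zertuche [11] use stability of the value under shrinking of the constraint set, and they leave the characterization of gaps as an open question.

Our approach builds on several earlier ideas. Restricting a convex program to the smallest relevant face is facial reduction [12]. Convexifying only in tangent directions is known for constraints given by a smooth manifold [13]. We also use the essential supremum of set-valued maps [14], and a limiting argument from the Baire category and convex integration methods [15], [16]. The new step is a switching construction that preserves arbitrary convex constraints, by varying in time the weights of a convex combination of feasible trajectories.

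### A. Contribution

This paper makes three contributions, none of which needs a constraint qualification.

1. Theorem 2 is a Lax formula for continuous nonlinear dynamics with linear growth. Any prescribed convex constraints on the state and velocity hold exactly, while the dynamics and the other state constraints hold up to a vanishing tolerance. Without hard constraints, it recovers [1, Theorem 4].
2. Theorem 3 gives a condition under which the tolerance can be set to zero. The condition always holds for affine systems with convex control and state constraints (Corollary 2), so the formula gives their true optimal cost even when there is a gap.
3. Theorem 4 gives a necessary and sufficient condition for the formula of [1] to have no gap for all state costs. It applies under Condition 1, which includes the convex class of [1]. To our knowledge, it is the first such characterization for general convex state constraints.

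### B. Organization

Section II states the problem. Section III derives the formula and constructs control signals. Section IV characterizes exactness for convex problems. Section V contains the examples, and Section VI concludes. Two proofs are placed in the Appendix.

We write $H^*$ for the convex conjugate of $H$ in the costate, $\operatorname{Conv}$ for the convex hull, and $\operatorname{ri}$ for the relative interior. An infimum over the empty set is $+\infty$.

## II. State-Constrained Optimal Control Problem

Fix an initial time $t<T$ and an initial state $x\in\mathbb R^n$, and let $I=[t,T]$. An *arc* is a Lipschitz function $\mathrm x:I\to\mathbb R^n$ with $\mathrm x(t)=x$. Following the sign convention of [1], its *lift* is
$$\hat{\mathrm x}(s):=(\mathrm x(s),-\dot{\mathrm x}(s))\in\mathbb R^{2n}.$$
The cost of an arc and a measurable control signal $\alpha:I\to A$ is
$$J(\mathrm x,\alpha):=\int_I L(s,\mathrm x(s),\alpha(s))\,ds+g(\mathrm x(T)).$$
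For $\epsilon\ge0$, define
$$\vartheta^\epsilon:=\inf\{J(\mathrm x,\alpha)\mid \dot{\mathrm x}=f(s,\mathrm x,\alpha)\text{ a.e.},\ c(s,\mathrm x(s))\le\epsilon\text{ on }I\}.\tag{1}$$

**Assumption 1 (Continuity and compactness).** The set $A\subset\mathbb R^m$ is nonempty and compact. The functions $f,L,g,c$ are continuous, and $|f(s,y,a)|\le k_f(1+|y|)$ for some constant $k_f$.

Set
$$B(s,y):=-f(s,y,A),\qquad H(s,y,p):=\max_{a\in A}\,[-p\cdot f(s,y,a)-L(s,y,a)],$$
and $\bar J(\mathrm x):=\int_I H^*(s,\hat{\mathrm x}(s))\,ds+g(\mathrm x(T))$. The formula of [1] is
$$\bar\vartheta:=\inf\{\bar J(\mathrm x)\mid -\dot{\mathrm x}\in\operatorname{Conv}B(s,\mathrm x)\text{ a.e.},\ c(s,\mathrm x(s))\le0\text{ on }I\}.\tag{2}$$
For Lipschitz data, [1, Theorem 4] states that $\lim_{\epsilon\downarrow0}\vartheta^\epsilon=\bar\vartheta$. The inequality $\bar\vartheta\le\vartheta^0$ always holds and can be strict.

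We now single out the constraints that must hold exactly.

**Assumption 2 (Hard constraints).** For each $s\in I$, the sets $K(s)\subset\mathbb R^n$ and $C(s)\subset\mathbb R^{2n}$ are closed and convex. The map $C$ is measurable, and
$$\mathcal X:=\{\text{arcs }\mathrm x\mid \mathrm x(s)\in K(s)\text{ for all }s,\ \hat{\mathrm x}(s)\in C(s)\text{ a.e.}\}$$
is nonempty.

The sets $K(s)$ can encode safe regions, waypoints, and terminal targets. The sets $C(s)$ can encode kinematic relations and actuator limits.

We call $(\mathrm x,\alpha)$ *$\epsilon$-admissible* if
$$\mathrm x\in\mathcal X,\qquad |\dot{\mathrm x}-f(s,\mathrm x,\alpha)|\le\epsilon\ \text{ a.e.},\qquad c(s,\mathrm x(s))\le\epsilon\ \text{ on }I.\tag{3}$$
Let $\vartheta^\epsilon_{\mathcal X}$ be the infimum of $J$ over these pairs. Assumptions 1 and 2 are in force throughout.

**Lemma 1.** There is $R$ such that $|\hat{\mathrm x}|\le R$ a.e. for every arc with $\operatorname{dist}(-\dot{\mathrm x},\operatorname{Conv}B(s,\mathrm x))\le1$ a.e. The limit $\vartheta_{\mathcal X}:=\lim_{\epsilon\downarrow0}\vartheta^\epsilon_{\mathcal X}$ exists in $\mathbb R\cup\{\infty\}$, and $\vartheta_{\mathcal X}\le\vartheta^0_{\mathcal X}$.

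**Proof.** Gronwall's inequality gives $R$. Hence $J$ is bounded on the 1-admissible pairs. The set of $\epsilon$-admissible pairs shrinks as $\epsilon$ decreases. ∎

We use the usual measurable selection theorems, including Filippov's lemma [17, Chapter 14], and two further classical facts.

- **Lyapunov's theorem** [18]. Let $u_0,\dots,u_r$ be integrable $\mathbb R^d$-valued functions on a measurable set $E\subset I$, and let $\gamma_0,\dots,\gamma_r$ be measurable convex weights. There is a measurable $\iota:E\to\{0,\dots,r\}$ with $\int_Eu_{\iota(s)}(s)\,ds=\int_E\sum_i\gamma_iu_i\,ds$.
- **Compactness of relaxed controls** [5, Chapter IV]. Every sequence of control signals has a subsequence $\alpha^k$ for which there is a measurable family of probability measures $\mu_s$ on $A$ with $\int_I\phi(s,\alpha^k(s))\,ds\to\int_I\int_A\phi\,d\mu_s\,ds$. This holds for all bounded $\phi$ that are measurable in $s$ and continuous in $a$.

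## III. The Generalized Lax Formula for Hard Constraints and Optimal Control

We first define a reduced Hamiltonian. We then construct control signals that respect the hard constraints, prove the formula, and remove the tolerance.

### A. The reduced Hamiltonian

The set $\mathcal X$ is convex and separable in the $W^{1,1}$ norm. Choose a dense sequence $\mathrm q_0,\mathrm q_1,\dots$ in $\mathcal X$ that is closed under rational convex combinations. For a.e. $s$, define
$$\begin{aligned}
Z(s)&:=\operatorname{cl}\{\hat{\mathrm q}_j(s)\mid j\ge0\},& X(s)&:=\operatorname{cl}\{\mathrm q_j(s)\mid j\ge0\},\\
\Pi(s)&:=\text{the affine hull of }Z(s),& W(s)&:=\{w\mid (0,w)\in\Pi(s)-\Pi(s)\}.
\end{aligned}$$
These maps are measurable, and $Z(s)$ is a closed convex subset of $C(s)$. Since an $L^1$-convergent sequence has an a.e. convergent subsequence,
$$\hat{\mathrm x}(s)\in Z(s)\quad\text{a.e., for every }\mathrm x\in\mathcal X.\tag{4}$$
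Thus, up to null sets, the four maps depend only on $\mathcal X$. The subspace $W(s)$ will turn out to consist of the directions in which the velocity can switch.

Define the reduced control set and the reduced Hamiltonian by
$$A_\Pi(s,y):=\{a\in A\mid (y,-f(s,y,a))\in C(s)\cap\Pi(s)\},$$
$$H_\Pi(s,y,p):=\max_{a\in A_\Pi(s,y)}[-p\cdot f(s,y,a)-L(s,y,a)],\tag{5}$$
where $\max\emptyset=-\infty$. The corresponding cost is
$$\bar J_\Pi(\mathrm x):=\int_IH_\Pi^*(s,\hat{\mathrm x}(s))\,ds+g(\mathrm x(T)).$$

**Lemma 2 (Decomposition of the reduced stage cost).** For a.e. $s$ and all $(y,b)$,
$$H_\Pi^*(s,y,b)=\min\Big\{\sum_{i=0}^{n+1}\gamma_iL(s,y,a_i)\ \Big|\ a_i\in A_\Pi(s,y),\ b=-\sum_{i=0}^{n+1}\gamma_if(s,y,a_i)\Big\},\tag{6}$$
where the $\gamma_i$ range over convex weights. The same identity holds for $H^*$ with $A$ in place of $A_\Pi$. Moreover, $H^*_\Pi\ge H^*$, and $H_\Pi^*(s,\cdot,\cdot)$ is lower semicontinuous.

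**Proof.** By Carathéodory's theorem, the right side of (6), as a function of $b$, describes the lower boundary of the convex hull of the compact set
$$\{(-f(s,y,a),L(s,y,a))\mid a\in A_\Pi(s,y)\}.$$
It is therefore closed and convex, and its conjugate is $H_\Pi$. Taking conjugates gives (6), and the argument for $H^*$ is identical. The inequality follows from $A_\Pi\subset A$. Lower semicontinuity follows from (6), because $A$ is compact and $C(s)\cap\Pi(s)$ is closed. ∎

The space $W(s)$ is defined through differences of velocities. The next lemma shows that its elements are also combinations of differences of states. Let
$$Y_k(s):=[\mathrm q_1(s)-\mathrm q_0(s),\dots,\mathrm q_k(s)-\mathrm q_0(s)]\in\mathbb R^{n\times k}.$$

**Lemma 3.** For a.e. $s$, we have $W(s)\subset\bigcup_k\operatorname{range}Y_k(s)$.

**Proof.** See Appendix A.

### B. Optimal control analysis under hard constraints

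**Lemma 4 (Switching inside $\mathcal X$).** Let $\mathrm x\in\mathcal X$. Let $b_0,\dots,b_r$ be bounded measurable functions and $\gamma_0,\dots,\gamma_r$ be measurable convex weights such that
$$(\mathrm x(s),b_i(s))\in C(s)\cap\Pi(s),\qquad\sum_i\gamma_i(s)b_i(s)=-\dot{\mathrm x}(s)\qquad\text{a.e.}$$
Let $\ell_0,\dots,\ell_r\in L^1(I)$ and $\epsilon\in(0,1)$. Then there are $\mathrm y\in\mathcal X$, $\delta\in(0,\epsilon]$, and a measurable index $\iota:I\to\{0,\dots,r\}$ such that
$$\hat{\mathrm y}\in(1-\delta)(\mathrm x,b_\iota)+\delta Z(s),\qquad|\hat{\mathrm y}-(\mathrm x,b_\iota)|\le\epsilon\qquad\text{a.e.},\tag{7}$$
$$\int_I\ell_\iota\,ds=\int_I\sum_i\gamma_i\ell_i\,ds.\tag{8}$$

**Proof.**

**Step 1.** Put $w_i:=-b_i-\dot{\mathrm x}$, so that $\sum_i\gamma_iw_i=0$. Both $\hat{\mathrm x}$ and $(\mathrm x,b_i)$ lie in $\Pi(s)$, and hence $w_i(s)\in W(s)$ a.e.

Let $Y_k^\dagger$ denote the pseudoinverse. By Lemma 3, for a.e. $s$ there is a least $k\ge1$ such that
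$$w_i(s)\in\operatorname{range}Y_k(s),\qquad|Y_k^\dagger(s)w_i(s)|\le k\qquad\text{for all }i.$$
Indeed, once $Y_k\xi=w_i$ is solvable, the least norm of a solution does not increase with $k$. Let $E_k$ be the set of times at which this least value is $k$. These sets are measurable and partition $I$ up to a null set. On $E_k$, put $\xi_i:=Y_k^\dagger w_i$. Then
$$Y_k\xi_i=w_i,\qquad|\xi_i|\le k,\qquad\sum_i\gamma_i\xi_i=0.$$

**Step 2.** Let $R_k\ge1$ be an essential bound for $|\hat{\mathrm q}_0|,\dots,|\hat{\mathrm q}_k|$ and for all $|(\mathrm x,b_i)|$. Set
$$\delta_k:=\frac{\epsilon}{2^{k+1}R_k},\qquad\delta:=\sum_{k\ge1}\delta_k\le\epsilon.$$
For each $k$, divide $I$ into finitely many intervals of length at most $\delta_k/(k^{3/2}(k+1))$. On the intersection of $E_k$ with each interval, apply Lyapunov's theorem to $u_i=(\xi_i,\ell_i)$. This defines $\iota$ a.e. and gives (8).

The function
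$$\theta_k(s):=\frac{1-\delta}{\delta_k}\int_{E_k\cap[t,s]}\xi_\iota\,d\tau\in\mathbb R^k$$
vanishes at all division points. Therefore $\sum_j|\theta_{kj}(s)|\le1/(k+1)$ on $I$. It follows that
$$\lambda_{kj}:=\frac1{k+1}+\theta_{kj}\quad(1\le j\le k),\qquad\lambda_{k0}:=\frac1{k+1}-\sum_{j=1}^k\theta_{kj}$$
are Lipschitz convex weights. They satisfy
$$\delta_k\sum_{j=0}^k\dot\lambda_{kj}\mathrm q_j=\delta_kY_k\dot\theta_k=(1-\delta)\mathbf 1_{E_k}w_\iota\quad\text{a.e.}\tag{9}$$

**Step 3.** Define
$$\mathrm y:=(1-\delta)\mathrm x+\sum_{k\ge1}\delta_k\sum_{j=0}^k\lambda_{kj}\mathrm q_j.$$
The series converges uniformly. At every time, $\mathrm y(s)$ is a countable convex combination of points of the closed convex set $K(s)$. Thus $\mathrm y(s)\in K(s)$, and $\mathrm y(t)=x$.

By (9), the derivative of the $k$-th term has norm at most $\delta_kR_k+\mathbf 1_{E_k}|w_\iota|$. The differentiated series therefore converges in $L^1$ and has a bounded sum, so $\mathrm y$ is Lipschitz. Since $\dot{\mathrm x}+w_\iota=-b_\iota$, we obtain
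$$\hat{\mathrm y}=(1-\delta)(\mathrm x,b_\iota)+\sum_{k\ge1}\delta_k\sum_{j=0}^k\lambda_{kj}\hat{\mathrm q}_j\quad\text{a.e.}$$
The double sum lies in $\delta Z(s)\subset\delta C(s)$. This proves the inclusion in (7) and shows that $\mathrm y\in\mathcal X$. Finally, $|\hat{\mathrm y}-(\mathrm x,b_\iota)|\le\sum_k2R_k\delta_k=\epsilon$. ∎

**Theorem 1.** Let $\mathrm x\in\mathcal X$ satisfy $c(s,\mathrm x(s))\le0$ on $I$ and $\bar J_\Pi(\mathrm x)<\infty$. For every $\epsilon>0$, there is an $\epsilon$-admissible pair $(\mathrm y,\alpha)$ with
$$\|\mathrm y-\mathrm x\|_\infty\le\epsilon,\qquad|J(\mathrm y,\alpha)-\bar J_\Pi(\mathrm x)|\le\epsilon.\tag{10}$$
In addition, $\alpha(s)\in A_\Pi(s,\mathrm x(s))$ a.e., and for some $\delta\in(0,\epsilon]$,
$$\hat{\mathrm y}\in(1-\delta)(\mathrm x,-f(s,\mathrm x,\alpha))+\delta Z(s)\ \text{ a.e.},\qquad\int_IL(s,\mathrm x,\alpha)\,ds=\int_IH^*_\Pi(s,\hat{\mathrm x})\,ds.\tag{11}$$

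**Proof.** Select measurable minimizers $(a_i(s),\gamma_i(s))$ in (6) at $(y,b)=\hat{\mathrm x}(s)$. Apply Lemma 4 with $b_i=-f(s,\mathrm x,a_i)$, $\ell_i=L(s,\mathrm x,a_i)$, and a tolerance $\epsilon'\le\epsilon$. Put $\alpha:=a_\iota$. Then (11) holds, and
$$\|\mathrm y-\mathrm x\|_\infty\le\epsilon',\qquad|\dot{\mathrm y}-f(s,\mathrm x,\alpha)|\le\epsilon'\ \text{ a.e.}$$
The functions $f,L,g,c$ are uniformly continuous on compact sets. Hence (3) and (10) hold when $\epsilon'$ is small. ∎

The next lemma describes $Z$ in terms of $\Pi$, and shows that finitely many arcs determine $\Pi$.

**Lemma 5.**

1. For a.e. $s$, $Z(s)=\{(y,b)\in C(s)\cap\Pi(s)\mid y\in X(s)\}$.
2. There are $2n+1$ arcs in $\mathcal X$ whose lifts have affine hull $\Pi(s)$ for a.e. $s$.

**Proof.** See Appendix B.

### C. The generalized Lax formula

**Theorem 2 (The generalized Lax formula for hard convex constraints).** Suppose Assumptions 1 and 2 hold. Define
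$$\bar\vartheta_{\mathcal X}:=\inf\Big\{\int_IH_\Pi^*(s,\mathrm x,-\dot{\mathrm x})\,ds+g(\mathrm x(T))\ \Big|\ \mathrm x\in\mathcal X,\ c(s,\mathrm x(s))\le0\text{ on }I\Big\}.\tag{12}$$
Then
$$\vartheta_{\mathcal X}=\bar\vartheta_{\mathcal X},$$
and the infimum in (12) is attained whenever it is finite.

Theorem 1 supplies one inequality. The other follows from compactness.

**Lemma 6.** Let $(\mathrm x^k,\alpha^k)$ be $\epsilon_k$-admissible, where $0\le\epsilon_k\to0$. Then a subsequence of $\mathrm x^k$ converges uniformly to some $\mathrm x\in\mathcal X$ with $c(s,\mathrm x(s))\le0$ on $I$ and
$$\bar J_\Pi(\mathrm x)\le\liminf_kJ(\mathrm x^k,\alpha^k).$$

**Proof.** Pass to a subsequence along which the lower limit is a limit. By Lemma 1 and the Arzelà-Ascoli theorem, we may assume that $\mathrm x^k\to\mathrm x$ uniformly and that $\alpha^k$ converges to a relaxed control $\mu_s$. Then $\mathrm x(s)\in K(s)$ and $c(s,\mathrm x(s))\le0$ on $I$. Moreover,
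$$\dot{\mathrm x}=\int_Af(s,\mathrm x,a)\,d\mu_s\ \text{ a.e.},\qquad\lim_kJ(\mathrm x^k,\alpha^k)=\int_I\int_AL(s,\mathrm x,a)\,d\mu_s\,ds+g(\mathrm x(T)).$$

Let $\phi(s,a):=\min\{1,\operatorname{dist}((\mathrm x(s),-f(s,\mathrm x(s),a)),Z(s))\}$. By (3) and (4), $\phi(s,\alpha^k(s))\to0$ a.e. Hence, for a.e. $s$, the measure $\mu_s$ is concentrated on controls with $(\mathrm x,-f(s,\mathrm x,a))\in Z(s)$.

Averaging gives $\hat{\mathrm x}(s)\in Z(s)\subset C(s)$, so $\mathrm x\in\mathcal X$. These controls also belong to $A_\Pi(s,\mathrm x(s))$. Thus, for every $p$,
$$-p\cdot\dot{\mathrm x}-H_\Pi(s,\mathrm x,p)\le\int_AL(s,\mathrm x,a)\,d\mu_s.$$
Take the supremum over $p$ and integrate. ∎

**Proof of Theorem 2.** Theorem 1 gives $\vartheta_{\mathcal X}\le\bar\vartheta_{\mathcal X}$. If $\vartheta_{\mathcal X}<\infty$, choose $(1/k)$-admissible pairs whose costs tend to $\vartheta_{\mathcal X}$. Lemma 6 yields an arc that is feasible in (12) and has cost at most $\vartheta_{\mathcal X}$. ∎

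**Remark 1.** Take $K(s)=\mathbb R^n$ and $C(s)=\mathbb R^{2n}$. The arcs $x+(s-t)u+(s-t)^2v$ show that $\Pi(s)=\mathbb R^{2n}$ a.e., so (12) becomes (2). If $f$ is Lipschitz in the state, every $\epsilon$-admissible arc is within $O(\epsilon)$ of the true trajectory of the same control, by Gronwall's inequality. Thus $\vartheta_{\mathcal X}=\lim_{\epsilon\downarrow0}\vartheta^\epsilon$. This recovers [1, Theorem 4], where continuity in the control is implicit.

### D. Removing the tolerance

Let $h(s,\cdot)$ be a function on $Z(s)$. We call $h$ *radially regular* if, for a.e. $s$, it is finite on $Z(s)$ and
$$h(s,(1-\delta)\zeta+\delta\zeta')\le h(s,\zeta)+\omega(\delta)\qquad\text{for all }\zeta,\zeta'\in Z(s),\ \delta\in(0,1).\tag{13}$$
Here $\omega$ is independent of $s$, and $\omega(\delta)\to0$ as $\delta\downarrow0$. A uniformly bounded convex function has this property.

**Theorem 3 (The formula with zero tolerance).** Suppose Assumptions 1 and 2 hold, $c(s,\cdot)\le0$ on $K(s)$ for all $s$, and $H_\Pi^*$ is radially regular. For every $\mathrm x\in\mathcal X$ and $\eta>0$, there is a 0-admissible pair $(\mathrm y,\alpha)$ with
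$$\|\mathrm y-\mathrm x\|_\infty\le\eta,\qquad J(\mathrm y,\alpha)\le\bar J_\Pi(\mathrm x)+\eta.$$
Consequently, $\vartheta^0_{\mathcal X}=\bar\vartheta_{\mathcal X}$.

**Proof.**

**Step 1.** By (4), (6), and finiteness of $H^*_\Pi$ on $Z(s)$, every arc in $\mathcal X$ satisfies $-\dot{\mathrm x}\in\operatorname{Conv}B(s,\mathrm x)$ a.e. Its lift is therefore bounded by $R$, and its cost $\bar J_\Pi$ is finite. Thus Theorem 1 applies to every arc in $\mathcal X$.

In (11), the point $\zeta=(\mathrm x,-f(s,\mathrm x,\alpha))$ lies in $Z(s)$ by Lemma 5, and $H^*_\Pi(s,\zeta)\le L(s,\mathrm x,\alpha)$ by (6). Hence (11) and (13) give
$$\int_IH^*_\Pi(s,\hat{\mathrm y})\,ds\le\int_IH^*_\Pi(s,\hat{\mathrm x})\,ds+(T-t)\,\omega(\delta).\tag{14}$$
Also, $\dot{\mathrm y}\to\dot{\mathrm x}$ weakly in $L^2$ as $\epsilon\to0$, because the arcs converge uniformly and their derivatives are bounded by $R$.

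**Step 2.** Put $\mathrm y^0:=\mathrm x$ and $\eta_k:=2^{-k-1}\eta$. Given $\mathrm y^k$, apply Theorem 1 to it with a sufficiently small tolerance. By Step 1, we obtain an $\eta_k$-admissible pair $(\mathrm y^{k+1},\alpha^{k+1})$ such that
$$\|\mathrm y^{k+1}-\mathrm y^k\|_\infty\le\eta_k,\qquad|\langle\dot{\mathrm y}^{k+1}-\dot{\mathrm y}^k,\dot{\mathrm y}^j\rangle_{L^2}|\le\eta_k\quad(0\le j\le k),$$
$$\max\{J(\mathrm y^{k+1},\alpha^{k+1}),\ \bar J_\Pi(\mathrm y^{k+1})\}\le\bar J_\Pi(\mathrm y^k)+\eta_k.\tag{15}$$
The arcs converge uniformly to an arc $\mathrm y$ with $\|\mathrm y-\mathrm x\|_\infty\le\eta$.

Let $N_k:=\|\dot{\mathrm y}^k\|_{L^2}^2$. For $l>k$,
$$0\le\|\dot{\mathrm y}^l-\dot{\mathrm y}^k\|^2_{L^2}=N_l-N_k-2\langle\dot{\mathrm y}^l-\dot{\mathrm y}^k,\dot{\mathrm y}^k\rangle\le N_l-N_k+2^{1-k}\eta.$$
It follows that $\limsup N_k\le\liminf N_l$, so the bounded sequence $N_k$ converges. The same inequality then shows that $\dot{\mathrm y}^k\to\dot{\mathrm y}$ strongly in $L^2$.

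**Step 3.** Pass to a subsequence with $\dot{\mathrm y}^k\to\dot{\mathrm y}$ a.e. Since $K(s)$ and $C(s)$ are closed, $\mathrm y\in\mathcal X$. Let
$$\Lambda(s):=\liminf_kL(s,\mathrm y^k(s),\alpha^k(s)).$$
For a.e. $s$, compactness of $A$ gives $a\in A$ with $f(s,\mathrm y(s),a)=\dot{\mathrm y}(s)$ and $L(s,\mathrm y(s),a)=\Lambda(s)$. Filippov's lemma gives a measurable choice $\alpha(s)$.

The pair $(\mathrm y,\alpha)$ is 0-admissible. By Fatou's lemma and (15), its cost is at most $\bar J_\Pi(\mathrm x)+\eta$. Thus $\vartheta^0_{\mathcal X}\le\bar\vartheta_{\mathcal X}$. Lemma 1 and Theorem 2 give the reverse inequality. ∎

## IV. Convexity Analysis and Exactness of the Generalized Lax Formula

We return to $\vartheta^0$ in (1) and make all constraints of (2) hard:
$$K(s):=\{y\mid c(s,y)\le0\},\qquad C(s):=\{(y,b)\mid y\in K(s),\ b\in\operatorname{Conv}B(s,y)\}.\tag{16}$$
The map $C$ has a closed graph and is therefore measurable. The set $\mathcal X$ is now the feasible set of (2). We continue to assume that it is nonempty, since otherwise $\vartheta^0=\bar\vartheta=\infty$.

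### A. A necessary and sufficient condition

**Condition 1.**

1. The sets in (16) are convex for each $s\in I$.
2. At least one of the following holds:
   - (i) $f(s,y,a)=M(s)y+\varphi(s,a)$;
   - (ii) for some continuous $L^x$, the function $H^*(s,y,b)-L^x(s,y)$ is convex on $C(s)$ for each $s$.

Every problem with state-affine dynamics and a convex state constraint satisfies Condition 1, whatever its costs. In particular, [1, Condition 2] implies Condition 1. Case (ii) allows nonlinear dynamics, and it follows from part 1 when $L$ does not depend on the control.

Under Condition 1, we have $\vartheta^0_{\mathcal X}=\vartheta^0$. Lemmas 1 and 2 and Theorem 2 then give
$$\bar\vartheta\le\bar\vartheta_{\mathcal X}\le\vartheta^0.$$

**Lemma 7.** Under Condition 1, $H^*$ is radially regular.

**Proof.** By Lemma 1, $Z(s)$ lies in the ball of radius $R$ for a.e. $s$. By Lemma 2, $H^*$ is bounded on $Z(s)\subset C(s)$, uniformly in $s$. In case (ii), $H^*$ is the sum of a bounded convex function and a uniformly continuous function on this set, which gives (13).

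In case (i), let $\mu$ and $\mu'$ be the finitely supported measures on $A$ given by optimal decompositions of $H^*$ at $\zeta=(y,b)$ and $\zeta'=(y',b')$. Put $y_\delta:=(1-\delta)y+\delta y'$ and $\mu_\delta:=(1-\delta)\mu+\delta\mu'$. Then $-\int f(s,y_\delta,a)\,d\mu_\delta=(1-\delta)b+\delta b'$, and so
$$H^*(s,(1-\delta)\zeta+\delta\zeta')\le\int_AL(s,y_\delta,a)\,d\mu_\delta\le H^*(s,\zeta)+\omega(\delta).$$
The last inequality uses boundedness and uniform continuity of $L$ on compact sets. ∎

**Theorem 4 (Characterization of exactness).** Suppose Assumption 1 and Condition 1 hold, and (2) is feasible. The following are equivalent.

- (a) $\vartheta^0=\bar\vartheta$ for every continuous terminal cost and every stage cost $L(s,y,a)+\ell(s,y)$ with $\ell$ continuous.
- (b) $\vartheta^0=\bar\vartheta$ for the given terminal cost and every stage cost $L(s,y,a)+\ell(s,y)$ with $\ell$ nonnegative, Lipschitz, and convex in $y$.
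- (c) For a.e. $s$, $H^*_\Pi(s,\cdot,\cdot)=H^*(s,\cdot,\cdot)$ on $Z(s)$.

**Proof.** Clearly (a) implies (b).

*(c) ⇒ (a).* Adding $\ell$ to $L$ adds $\ell$ to both $H^*$ and $H^*_\Pi$. It preserves $Z$, Condition 1, and (c). By Lemma 7 and (c), $H_\Pi^*$ is radially regular. Theorem 3 gives $\vartheta^0=\bar\vartheta_{\mathcal X}$. By (4) and (c), $\bar\vartheta_{\mathcal X}=\bar\vartheta$.

*(b) ⇒ (c).* Fix $j$, and apply (b) with $\ell(s,y)=k|y-\mathrm q_j(s)|$ for $k=1,2,\dots$. We obtain 0-admissible pairs with
$$J(\mathrm x^k,\alpha^k)+k\int_I|\mathrm x^k-\mathrm q_j|\,ds\le\bar J(\mathrm q_j)+\frac1k,$$
where $J$ and $\bar J$ refer to the original costs. Since $J$ is bounded on these pairs, $\mathrm x^k\to\mathrm q_j$ in $L^1$. Lemma 6 gives $\bar J_\Pi(\mathrm q_j)\le\bar J(\mathrm q_j)$. Because $H^*_\Pi\ge H^*$, it follows that, for a.e. $s$,
$$H^*_\Pi(s,\hat{\mathrm q}_j(s))=H^*(s,\hat{\mathrm q}_j(s))\quad\text{for all }j.$$

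Fix such an $s$ at which Lemma 7 also applies, and let $\zeta\in Z(s)$. The set $(1-\delta)\zeta+\delta Z(s)$ is contained in $Z(s)$ and has interior points relative to $\Pi(s)$. It therefore contains a point $\zeta_\delta$ of the form $\hat{\mathrm q}_j(s)$. Since $Z(s)$ is bounded, $\zeta_\delta\to\zeta$ as $\delta\downarrow0$. By Lemmas 2 and 7,
$$H_\Pi^*(s,\zeta)\le\liminf_{\delta\downarrow0}H_\Pi^*(s,\zeta_\delta)=\liminf_{\delta\downarrow0}H^*(s,\zeta_\delta)\le H^*(s,\zeta).\qquad∎$$

When the stage cost does not depend on the control, the criterion is geometric. Define the slice
$$S(s,y):=\{b\in\operatorname{Conv}B(s,y)\mid(y,b)\in\Pi(s)\}.$$

**Corollary 1.** Suppose Assumption 1 holds, the sets (16) are convex, and (2) is feasible. Then $\vartheta^0=\bar\vartheta$ for all continuous costs $L(s,y)$ and $g$ if and only if, for a.e. $s$ and every $y\in X(s)$, all extreme points of $S(s,y)$ belong to $B(s,y)$.

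**Proof.** By Lemma 5, $Z(s)=\{(y,b)\mid y\in X(s),\ b\in S(s,y)\}$, and $H^*=L$ on this set. By (6), $H^*_\Pi$ equals $L$ for $b\in\operatorname{Conv}(B\cap S)$ and is infinite otherwise. Thus (c) says that $S=\operatorname{Conv}(B\cap S)$. A compact convex set in $\mathbb R^n$ is the convex hull of a subset exactly when that subset contains its extreme points. ∎

The next corollary gives the true optimal cost whether or not there is a gap.

**Corollary 2.** Suppose Assumption 1 holds, $f(s,y,a)=M(s)y+N(s)a+d(s)$, the sets $A$ and $\{y\mid c(s,y)\le0\}$ are convex, and (2) is feasible. Then $\vartheta^0=\bar\vartheta_{\mathcal X}$ for all continuous $L(s,y,a)$ and $g$.

**Proof.** The sets $B(s,y)$ are convex. Hence every $\zeta'\in Z(s)$ has the form $(y',-f(s,y',a'))$ with $a'\in A_\Pi(s,y')$, and $H_\Pi^*$ is finite on $Z(s)$.

Let $(a_i,\gamma_i)$ be optimal in (6) at $\zeta\in Z(s)$. Since $f$ is affine and $C(s)\cap\Pi(s)$ is convex, the family $((1-\delta)a_i+\delta a',\gamma_i)$ is feasible in (6) at $(1-\delta)\zeta+\delta\zeta'$. Uniform continuity of $L$ on compact sets gives (13). Apply Theorem 3. ∎

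### B. Comparison of the formulae

| Result | Dynamics | State constraint | Differential equation | Optimal cost |
|---|---|---|---|---|
| [1, Theorem 4] | Lipschitz | error $\epsilon\to0$ | exact | $\bar\vartheta$ |
| Theorem 2 | continuous, linear growth | convex part exact, the rest with error $\epsilon\to0$ | error $\epsilon\to0$ | $\bar\vartheta_{\mathcal X}$ |
| Theorem 4 | Condition 1 | convex, exact | exact | $\bar\vartheta$ for all state costs iff (c) holds |
| Corollary 2 | affine, $A$ convex | convex, exact | exact | $\bar\vartheta_{\mathcal X}$ |

**Remark 2.** The sets $X(s)$ and $\Pi(s)$ are determined by the convex feasible set of (2). They do not depend on the costs, and finding them requires no feasible trajectory of the non-convex problem (1). Once they are known, the tests in Theorem 4 and Corollary 1 are finite-dimensional at each time.

## V. Examples

### A. 3D linear system with a half-space constraint

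Let $I=[0,2]$, $x=(0,-\tfrac1{2e},0)$, and
$$\dot{\mathrm x}_1=\mathrm x_2+a_1,\qquad\dot{\mathrm x}_2=-a_1,\qquad\dot{\mathrm x}_3=a_2,\qquad\mathrm x_1\ge0.$$
Suppose $\operatorname{Conv}A$ is the closed unit disk. The sum $\sigma=\mathrm x_1+\mathrm x_2$ satisfies $\dot\sigma=\sigma-\mathrm x_1$, and $\mathrm x_1(2)=\sigma(1)+\int_1^2(s-1)a_1\,ds$. Combining these identities gives
$$\mathrm x_1(2)+\int_0^1e^{1-s}\mathrm x_1\,ds+\int_1^2(s-1)(1-a_1)\,ds=0.$$
All three terms are nonnegative on $\mathcal X$, so all vanish. Every feasible arc therefore stays on the boundary during $[0,1]$, with $a_1=u(s):=e^{s-1}/2$. During $[1,2]$, it uses $a=(1,0)$, and $\mathrm x_1=(s-1)(2-s)/2\ge0$.

The only remaining freedom is $|a_2|\le\sqrt{1-u^2}$ on $[0,1]$. In control coordinates, the slices are the chord $\{a_1=u(s)\}$ for $s<1$ and the point $(1,0)$ for $s>1$.

If $A$ is the unit circle, the extreme points of these slices lie in $A$. By Corollary 1, there is no gap for any control-independent cost, although no feasible arc enters the interior of the safe set before time 1.

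If $A$ is the disk, take $g=0$ and $L=1-a_1^2-\kappa a_2^2+|y_3|$ with $0\le\kappa<1$. Since $L\ge0$, mixing $a=(\pm1,0)$ shows that $\bar\vartheta=0$. On the chord, $L$ is concave in $a_2$ and has equal values at the two ends. Thus $H^*_\Pi=(1-\kappa)(1-u^2)+|y_3|$ on $Z(s)$ for $s<1$, and $H^*_\Pi=|y_3|$ on $Z(s)$ for $s>1$. Corollary 2 gives
$$\vartheta^0=(1-\kappa)\int_0^1(1-u^2)\,ds=(1-\kappa)\,\frac{7+e^{-2}}8>0=\bar\vartheta.$$

### B. Nonlinear vehicle on a rotating hyperplane

Let $n\ge2$, $x=0$, and let $\nu:I\to\mathbb R^n$ be a non-constant $C^1$ unit vector. Consider
$$f(y,a)=\sqrt{(1-|y|^2)_+}\;a,\qquad A=\{|a|=1\},\qquad c(s,y)=\max\{|\nu(s)\cdot y|,\ |y|-1\}.$$
The dynamics are not Lipschitz, and the safe set has empty interior. The set $C(s)=\{|y|^2+|b|^2\le1,\ \nu\cdot y=0\}$ is convex, and
$$\Pi(s)=\{(y,b)\mid\nu\cdot y=0,\ \nu\cdot b=\dot\nu\cdot y\}.$$
One inclusion follows by differentiating the constraint. For the other, project $(s-t)u+(s-t)^2v$ onto $\nu(s)^\perp$, with $u$ and $v$ small. These arcs are feasible, and their lifts span a space of dimension $2n-2$.

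Each slice is the intersection of a ball with a hyperplane, so its extreme points lie on the sphere $B(s,y)$. By Corollary 1, there is no gap for any control-independent cost.

Now replace $A$ by a finite set whose convex hull contains the origin in its interior. The set $C(s)$ is still convex, and $\Pi(s)$ is unchanged. At a time $s>t$ with $\dot\nu(s)\ne0$, the state $y=r\dot\nu$ belongs to $X(s)$ for all small $r$. The set $A_\Pi(s,y)$ is nonempty only if
$$\frac{r|\dot\nu|^2}{\sqrt{1-r^2|\dot\nu|^2}}\in\{-\nu\cdot a\mid a\in A\},$$
which holds for finitely many $r$. The criterion therefore fails. Every such discretization of the control set, however fine, produces a gap for some state cost.

### C. A problem in which the tolerance is needed

Let $I=[0,2]$, $x=0\in\mathbb R^2$, $A=\{-1,0,1\}\times\{-1,1\}$, $L=g=0$, and
$$\dot{\mathrm x}_1=(1-s)_+a_1+(s-1)_+a_2,\qquad\dot{\mathrm x}_2=(1-s)_+|a_1|,\qquad|\mathrm x_1|\le(s-1)_+\mathrm x_2.$$
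An exactly feasible control has $a_1=0$ a.e. on $[0,1]$. Then $\mathrm x_2\equiv0$, which forces $\mathrm x_1\equiv0$ and contradicts $a_2=\pm1$. Hence $\vartheta^0=\infty$.

In (2), mixing $a_1=\pm1$ gives $\mathrm x_2(1)=1/2$. After that, $\mathrm x_1=u(s-1)^2+v(s-1)^3$ is feasible for small $u$ and $v$, so $(1,0)\in W(s)$ for a.e. $s>1$. The zero arc therefore has $\bar J_\Pi=0$, and $\bar\vartheta_{\mathcal X}=0$. Thus the tolerance in Theorem 2 cannot be removed without a further hypothesis, such as that of Theorem 3.

## VI. Conclusion and Future Work

Under hard convex constraints, the generalized Lax formula remains valid once the Hamiltonian is restricted to the affine hull of the feasible states and velocities. It holds for continuous nonlinear dynamics up to a vanishing error, and with no error when the reduced stage cost is radially regular and the state constraint is implied by the hard constraints. Under Condition 1, the unreduced formula of [1] is exact for all state costs precisely when this restriction leaves the convexified stage cost unchanged on the feasible states and velocities.

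Three questions are left open here: 1) a characterization for non-convex hard constraints, 2) a criterion for one fixed cost when Theorem 4(c) fails, and 3) a numerical method that identifies $\Pi$ from a temporal discretization.

## Appendix

### A. Proof of Lemma 3

Let $Y:I\to\mathbb R^{n\times k}$ be Lipschitz. We claim that
$$\dot Y(s)\ker Y(s)\subset\operatorname{range}Y(s)\quad\text{a.e.}\tag{17}$$
Let $I_r:=\{s\mid\operatorname{rank}Y(s)=r\}$. Discard the times at which $Y$ is not differentiable and the countably many isolated points of each $I_r$.

For a remaining $s\in I_r$, choose $s_l\in I_r\setminus\{s\}$ with $s_l\to s$. Let $P_l$ be the orthogonal projection onto $\ker Y(s_l)$. Along a subsequence, $P_l$ converges to an orthogonal projection $P$ of rank $k-r$ with $Y(s)P=0$. Thus $P$ projects onto $\ker Y(s)$. For $\xi\in\ker Y(s)$, we have $P_l\xi\to\xi$ and
$$\frac{Y(s_l)-Y(s)}{s_l-s}P_l\xi=-\frac{Y(s)P_l\xi}{s_l-s}\in\operatorname{range}Y(s).$$
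Passing to the limit proves (17).

Apply (17) to every $Y_k$. If $w\in W(s)$, then $(0,w)$ is a finite linear combination of the vectors $\hat{\mathrm q}_j(s)-\hat{\mathrm q}_0(s)$. Hence $Y_k(s)\xi=0$ and $w=-\dot Y_k(s)\xi$ for some $k$ and $\xi$. By (17), $w\in\operatorname{range}Y_k(s)$. ∎

### B. Proof of Lemma 5

**Part 1.** Denote the right side by $D(s)$. It is closed and convex, and $Z(s)\subset D(s)\subset\Pi(s)$. Let $P(s)$ be the orthogonal projection onto $W(s)$. For $j\ge0$, $v\in\mathbb Q^n$, and rational $\rho>0$, define
$$\zeta^+:=\hat{\mathrm q}_j+(0,Pv),\qquad\zeta^-:=\hat{\mathrm q}_j-\rho\,(0,Pv).$$
Both points lie in $\Pi(s)$. Let $E$ be the set of times at which both lie in $C(s)$.

Apply Lemma 4 to $\mathrm q_j$ with the points $\zeta^+,\zeta^-$ and the weights $\rho/(1+\rho)$, $1/(1+\rho)$, replacing both points by $\hat{\mathrm q}_j$ outside $E$. Let $\ell_\pm$ be the distances of the two points from $Z(s)$. By (4) and (7), $\ell_\iota\le\epsilon$ a.e. Since $\epsilon$ is arbitrary, (8) shows that
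$$\zeta^+(s)\in Z(s)\quad\text{for a.e. }s\in E.\tag{18}$$
Fix $s$ outside the exceptional sets of all triples $(j,v,\rho)$.

Let $(y,b)\in\operatorname{ri}D(s)$. The points $\hat{\mathrm q}_j(s)$ in $\operatorname{ri}Z(s)$ are dense in $Z(s)$. Since $y\in X(s)$, there are such points with $\mathrm q_{j_l}(s)\to y$. The projection of $\Pi(s)$ onto its state component is affine, so there are $b_l\to b$ with $(\mathrm q_{j_l}(s),b_l)\in\Pi(s)$.

Each of these points differs from $\hat{\mathrm q}_{j_l}(s)$ by an element of $\{0\}\times W(s)$. We can therefore choose $v_l\in\mathbb Q^n$ such that
$$\zeta_l^+:=\hat{\mathrm q}_{j_l}(s)+(0,P(s)v_l)\to(y,b).$$
The affine hull of $D(s)$ is $\Pi(s)$, so $\zeta_l^+\in D(s)\subset C(s)$ for large $l$. Since $\hat{\mathrm q}_{j_l}(s)\in\operatorname{ri}Z(s)$, the corresponding $\zeta_l^-$ lies in $Z(s)\subset C(s)$ for a small rational $\rho$. By (18), $\zeta_l^+\in Z(s)$. Hence $\operatorname{ri}D(s)\subset Z(s)$, and taking closures finishes the proof.

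**Part 2.** Suppose the lifts of $k+1$ arcs in $\mathcal X$ have an affine hull $\Pi_k(s)\subset\Pi(s)$ of dimension $\min\{k,\dim\Pi(s)\}$ a.e. For $k=0$, any arc has this property. Set $\sigma_j:=1/(1+\|\hat{\mathrm q}_j\|_\infty)$, and for $\tau\in(0,1)$ define
$$\mathrm z^\tau:=\frac{\sum_j\sigma_j\tau^j\mathrm q_j}{\sum_j\sigma_j\tau^j}\in\mathcal X.$$
We represent its lift by the same series with $\hat{\mathrm q}_j$ in place of $\mathrm q_j$.

If $\Pi_k(s)\ne\Pi(s)$, some affine function $\psi$ vanishes on $\Pi_k(s)$ but not at every $\hat{\mathrm q}_j(s)$. For a.e. such $s$, the power series $\sum_j\sigma_j\psi(\hat{\mathrm q}_j(s))\tau^j$ has bounded coefficients and is not identically zero. Thus $\hat{\mathrm z}^\tau(s)\in\Pi_k(s)$ for only countably many $\tau$.

By Fubini's theorem, one value of $\tau$ satisfies $\hat{\mathrm z}^\tau(s)\notin\Pi_k(s)$ for a.e. such $s$. Adding this arc completes the induction step. Take $k=2n$. ∎
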